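\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\KL}[2]{D_{KL}(#1\|#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Accelerated Computation of the Rate-Distortion-Perception Function under $f$-Divergence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
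We consider the computation of the rate-distortion-perception function (RDPF) of a finite-alphabet source with a finite distortion measure and an $f$-divergence perception constraint. Alternating minimization solves one convex subproblem per step and is known to reach accuracy $\epsilon$ in $O(1/\epsilon)$ exact steps. We give a scheme that minimizes the Lagrangian to accuracy $\epsilon$ in $O(\sqrt{\log N/\epsilon}\,\log(N/\epsilon))$ approximate steps, where $N$ is the size of the reconstruction alphabet. The bound holds for every convex $f$, smooth or not, and for all Lagrange multipliers, with an absolute constant. If the perception term is $\mu$-strongly convex relative to the entropy, a variant converges globally and exponentially in the number of iterations, with an exponent of order $\min\{1,\sqrt{\mu}\}$. We implement the steps in two ways: by a scaling iteration with an explicit contraction factor, and by network flows. For equal alphabets and polynomially bounded data, the latter gives a randomized algorithm with total running time $N^{2+o(1)}\epsilon^{-1/2}$. Finally, when $f(0)<\infty$, we show that any method that treats indistinguishable symbols alike needs $\Omega(\epsilon^{-1/2})$ steps in the worst case.
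\end{abstract}

\section{Introduction}

The rate-distortion function of Shannon \cite{shannon} rarely has a closed form, and it is usually evaluated with the Blahut-Arimoto (BA) algorithm \cite{blahut,arimoto}. Blau and Michaeli \cite{blau} added the requirement that the distribution of the reconstruction be close to that of the source. The resulting rate-distortion-perception function (RDPF) has an operational meaning \cite{theis}, but it is harder to compute, because the new constraint makes the BA update implicit.

Serra, Stavrou and Kountouris \cite{serra23} studied this problem for $f$-divergences. Their main result \cite[Theorem 3]{serra23} replaces the unknown output marginal in the update by an auxiliary probability vector. It gives convergence when the perception multiplier $s_2$ lies in an unspecified interval $[0,s_{2,\max}]$ and the auxiliary vector approaches the true marginal at a linear rate. The second condition concerns the trajectory and not the data, and the accompanying exponential rates are local. Later, the same authors handled all multipliers for twice differentiable $f$ with an inner Newton iteration \cite{serra24}. A Sinkhorn-type method was proposed in \cite{wbm}. Chen, Chen, Niu and Wu \cite{chen25} proved an $O(1/n)$ error bound after $n$ exact outer steps for the Kullback-Leibler (KL) divergence and, with an entropic regularization, for the total variation (TV) and Wasserstein distances. This is the best global rate that we know of in the literature on the RDPF; see \cite{overview} for a recent survey.

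It is natural to ask whether $1/n$ can be improved to $1/n^2$, as in Nesterov's method \cite{nesterov}. General results do not provide this. The property behind the $1/n$ rate is smoothness relative to the entropy. Accelerated Bregman methods need further assumptions \cite{hanzely}, and relative smoothness alone does not permit acceleration in high dimension \cite{dragomir}, even for the entropy \cite{aguirre}.

In this paper, we show that the RDPF has an order structure that does permit it. For every $f$-divergence, the multiplicative factor in the implicit BA update is an order-reversing function of the reference measure (Lemma \ref{lem:order}). This yields an inequality between tangent planes that needs no regularity of $f$ (Lemma \ref{lem:tangent}). From it we obtain an approximate alternating minimization scheme whose error after $n$ iterations is $O(\log N/n^2)$, where each iteration takes $O(\log(Nn))$ approximate steps (Theorem \ref{th:main}). Compared with \cite[Theorem 3]{serra23}, there is no restriction on $s_2$ and no hypothesis on the trajectory. Compared with \cite{chen25}, the number of steps for $f$-divergences falls from order $1/\epsilon$ to order $\epsilon^{-1/2}$, up to logarithms. We do not treat Wasserstein distances. We also give a global exponential rate under strong convexity (Theorem \ref{th:exp}), bound the cost of a step (Theorems \ref{th:scaling} and \ref{th:flow}), and show that the exponent $1/2$ is optimal among symmetric methods when $f(0)<\infty$ (Theorem \ref{th:lower}). Section \ref{sec:ex} specializes the bounds to common divergences.

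\paragraph*{\bf Notation} Logarithms are natural unless a base is shown. Products, quotients, functions and inequalities of vectors are componentwise, except for products with a matrix. For $a\ge0$ we write $|a|=\sum_y a(y)$. The extreme components of $a$ are $a_{\min}$ and $a_{\max}$, and $\osc a=a_{\max}-a_{\min}$. For $a\ge 0$ and $b>0$, not necessarily normalized,
\[
\KL{a}{b}=\sum_y a(y)\log\frac{a(y)}{b(y)}-|a|+|b|\ \ge 0 .
\]
Square brackets, as in $q[h]$, indicate dependence on a vector.

\section{Preliminaries on the RDPF}\label{sec:prelim}

Let $\X\subseteq\Xh$ be finite alphabets with $N=|\Xh|\ge2$. The source distribution $p$ is positive on $\X$ and is extended by zero to $\Xh$, so $p_{\min}>0$ exactly when $\X=\Xh$. The distortion is a function $d:\X\times\Xh\to[0,d_{\max}]$ with $d_{\max}<\infty$. A channel $Q(y|x)$ has joint distribution $pQ$ and output marginal $q_Q$.

Let $f:(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$, and let $D_f(p\|q)=\sum_y q(y)f(p(y)/q(y))$, with boundary values defined by limits. If $\X\ne\Xh$, we assume $f(0)<\infty$, since otherwise the extra symbols cannot be used at finite divergence. Adding a multiple of $t-1$ to $f(t)$ does not change $D_f$, so we take $f\ge0$.

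\begin{definition}(RDPF \cite{blau})
Let $D(Q)=\mathbb{E}_{pQ}[d]$ and $P(Q)=D_f(p\|q_Q)$. The RDPF is
\[
R(D,P)=\min\{I(p,Q):\ D(Q)\le D,\ P(Q)\le P\}.
\]
\end{definition}

As in \cite{serra23}, we parametrize this convex program by multipliers $s_1,s_2\ge0$ and minimize
\[
L(Q)=I(p,Q)+s_1D(Q)+s_2P(Q),
\]
where the last term is omitted if $s_2=0$. We fix a minimizer $Q^*$, and write $L^*=L(Q^*)$ and $q^*=q_{Q^*}$.

\begin{remark}(On the error criterion)
Since $R(D,P)+s_1D+s_2P\ge L^*$, every channel with $P(Q)<\infty$ satisfies
\[
0\le I(p,Q)-R(D(Q),P(Q))\le L(Q)-L^* .
\]
If $L(Q_n)\to L^*$, then every limit point of $Q_n$ minimizes $L$, by lower semicontinuity. If moreover $s_2>0$ and all minimizers have the same distortion $D_s$ and perception $P_s$, then $(D(Q_n),P(Q_n),I(p,Q_n))$ tends to $(D_s,P_s,R(D_s,P_s))$. This is the form of convergence stated in \cite{serra23}.
\end{remark}

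Put $K(x,y)=e^{-s_1d(x,y)}$ and $\Omega_y(v)=s_2vf(p(y)/v)$. Each $\Omega_y$ is finite and convex on $(0,\infty)$. For a vector $h>0$ on $\Xh$, \emph{not necessarily normalized}, define
\begin{align}
J(Q,h)&=L(Q)+\KL{q_Q}{h}\nonumber\\
&=\sum_{x,y}p(x)Q(y|x)\log\frac{Q(y|x)}{K(x,y)h(y)}+\sum_y\Omega_y(q_Q(y))+|h|-1. \label{eq:J}
\end{align}
This is strictly convex and lower semicontinuous in $Q$, so it has a unique minimizer $Q[h]$. We set
\[
V(h)=J(Q[h],h),\qquad q[h]=q_{Q[h]},\qquad c[h]=q[h]/h .
\]
The definitions give
\begin{equation}\label{eq:sandwich}
L^*\le L(Q[h])\le V(h)\le L^*+\KL{q^*}{h}.
\end{equation}
The implicit scheme of \cite[Theorem 2]{serra23} is $h\leftarrow h\,c[h]=q[h]$. We only need approximations of this update.

\begin{definition}(Approximate step)\label{def:step}
A \emph{step} at $h$ with tolerance $\zeta\ge0$ returns a vector $\tilde q$ with $\|\tilde q-q[h]\|_\infty\le\frac{\zeta}{2}\min\{h_{\min},1/N\}$. We then put $\hat c[h]=\tilde q/h-\zeta/2$, so that
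\begin{equation}\label{eq:chat}
\hat c[h]\le c[h]\le \hat c[h]+\zeta .
\end{equation}
\end{definition}

Finally, $\mu\ge0$ denotes a number such that
\begin{equation}\label{eq:mu}
v\mapsto\Omega_y(v)-\mu v\log v\ \text{ is convex on $(0,1]$ for every $y\in\Xh$.}
\end{equation}
The value $\mu=0$ is always allowed. If $\X=\Xh$ and $f\in C^2$, one may take $\mu=s_2\inf_{t\ge p_{\min}}t^2f''(t)$, because $v\Omega_y''(v)=s_2t^2f''(t)$ at $t=p(y)/v$.

\section{Main Results}

We begin with the basic properties of $V$. The parametric form \eqref{eq:param} is that of \cite[Lemma 1]{serra23}. Inequality \eqref{eq:below} comes from the usual three-point identity of alternating minimization; see \cite{csiszar} and \cite[Lemma 2]{chen25}.

\begin{lemma}(Parametric solution)\label{lem:basic}
For every $h>0$, the channel $Q[h]$ is positive, and there are $\psi(y)\in\partial\Omega_y(q[h](y))$ such that
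\begin{equation}\label{eq:param}
Q[h](y|x)=\frac{K(x,y)u(y)}{(Ku)(x)},\qquad u=he^{-\psi}.
\end{equation}
The function $V$ is convex and continuously differentiable, with $\nabla V(h)=1-c[h]$. Its tangent plane $T_h(a)=V(h)+\ip{1-c[h]}{a-h}$ satisfies
\begin{equation}\label{eq:below}
T_h(q^*)+\mu\KL{q^*}{q[h]}\le L^* .
\end{equation}
\end{lemma}

The next two lemmas describe the structure on which acceleration rests.

\begin{lemma}(Order reversal)\label{lem:order}
We have $c[th]=c[h]/t$ for every scalar $t>0$. If $0<h\le h'$, then $c[h']\le c[h]$.
\end{lemma}

\begin{lemma}(Comparison of tangent planes)\label{lem:tangent}
Let $h>0$ and $a,b\ge0$ be vectors, let $\theta>0$, and put $w=(h+\theta b)/(1+\theta)$. Then
\[
T_h(a)\le T_w(a)+\theta\sum_y c[h](y)\Big(\sqrt{a(y)}-\sqrt{b(y)}\Big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Lemmas \ref{lem:basic}--\ref{lem:tangent} are proved in Appendix \ref{app:structure}.
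\end{IEEEproof}

The error term in Lemma \ref{lem:tangent} does not involve the ratios $a/h$ and $b/h$, which can be very large along an accelerated trajectory. To use the lemma, we need only an upper bound on $c$. Algorithm \ref{alg} obtains one from a \emph{lifting loop}, which raises the components of $h$ at which $c$ is too large. The loop also decreases $V$, by enough to pay for the error that it introduces.

\begin{algorithm}[ht]
\caption{Accelerated approximate alternating minimization}\label{alg}
\begin{algorithmic}[1]
\Require positive probability vector $h^{(0)}$; number of iterations $n$; parameters $\theta_k\in(0,1/11]$; tolerances $\zeta_k\in[0,\theta_k/4]$.
\State $z^{(0)}\gets h^{(0)}$
\For{$k=0,\dots,n-1$}
\State $(h,z,\theta,\zeta)\gets(h^{(k)},z^{(k)},\theta_k,\zeta_k)$;\quad $r\gets0$;\quad $S\gets\Xh$
\Repeat \Comment{lifting loop, one step per pass}
\State $S\gets\{y\in S:\ \hat c[h+r](y)+\zeta>1+4\theta\}$
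\State $r(y)\gets 2r(y)+\theta h(y)$ for all $y\in S$
\Until{$S=\emptyset$}
\State $w\gets\big((1-\theta)(h+r)+2\theta z\big)/(1+\theta)$
\State $z^{(k+1)}\gets z\exp\big((\hat c[w]-1)/(18\theta)\big)$ \Comment{one step}
\State $h^{(k+1)}\gets(1-\theta)(h+r/2)+\theta z^{(k+1)}$
\EndFor
\Ensure $Q[h^{(n)}]$.
\end{algorithmic}
\end{algorithm}

The use of three coupled sequences follows Nesterov \cite{nesterov} and Auslender and Teboulle \cite{auslender}. The lifting loop is related to two ideas from positive linear programming: multiplicative increases of selected coordinates \cite{luby}, and paying for large gradient components with a descent step \cite{allenzhu}. We can now state our main result.

\begin{theorem}(Accelerated approximate alternating minimization)\label{th:main}
Let $p$, $d$ and $f$ be as in Section \ref{sec:prelim}, and let $s_1,s_2\ge0$ be arbitrary. Run Algorithm \ref{alg} with $\theta_k=2/(k+22)$ and $\zeta_k=\theta_k^3$. Then, for every $n\ge1$,
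\begin{equation}\label{eq:main}
L(Q[h^{(n)}])-L^*\le\frac{512\,\KL{q^*}{h^{(0)}}+1}{(n+21)^2}.
\end{equation}
If $h^{(0)}$ is uniform, then $\KL{q^*}{h^{(0)}}\le\log N$, and iteration $k$ takes at most $\log_2(N(k+22)^3)$ steps, all at vectors with components in $[\theta_k^2/N,\,18\log N]$. In this case, accuracy $\epsilon\in(0,1)$ is reached after
\[
O\Big(\sqrt{\tfrac{\log N}{\epsilon}}\ \log\tfrac{N}{\epsilon}\Big)
\]
steps, where the implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}(On the output channel)\label{rem:round}
The final channel $Q=Q[h^{(n)}]$ may also be approximated. Let $t\in(0,1)$, and let $\tilde Q$ be a channel whose entries are within $t/(2N)$ of those of $Q$. Then $\hat Q=(1-t)\tilde Q+t/N$ equals $(1-t)Q+tQ'$ for a channel $Q'$ with entries at least $1/(2N)$. By convexity of $L$ and $f$,
\[
L(\hat Q)\le L(Q)+tM,\qquad M=\log N+s_1d_{\max}+s_2\max\{f(p_{\min}),f(2N)\}.
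\]
\end{remark}

Since the number of steps does not depend on the multipliers, Theorem \ref{th:main} also gives the RDPF at a prescribed point, which is the problem considered in \cite{chen25}.

\begin{corollary}(Prescribed constraints)\label{cor}
Let $\X=\Xh$, $d(x,x)=0$ for all $x$, $D,P>0$ and $\epsilon\in(0,1)$. Then $R(D,P)$ can be computed to within $\epsilon$ from $O(\log(2+\epsilon^{-1}\log N))$ runs of Algorithm \ref{alg} to accuracy $\epsilon$, with multipliers satisfying $s_1D+s_2P\le\log N$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\section{Analysis of Algorithm \ref{alg}}

We next examine exponential convergence, the cost of a step, and the optimality of the rate.

Under \eqref{eq:mu}, inequality \eqref{eq:three} in Appendix \ref{app:structure} shows that exact alternating minimization divides $\KL{q^*}{h}$ by at least $1+\mu$ at each step. A small change to Algorithm \ref{alg} replaces a small $\mu$ by a multiple of $\sqrt\mu$. Unlike the local results in \cite{serra23}, this needs neither a rank condition on $K$ nor a starting point near $q^*$.

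\begin{theorem}(Global exponential rate)\label{th:exp}
Suppose that \eqref{eq:mu} holds with $\mu>0$. Run Algorithm \ref{alg} with the constant parameters $\theta=\min\{1/11,\sqrt{\mu/18}\}$ and $\zeta\in[0,\theta/4]$. At the end of iteration $k$, replace $z^{(k+1)}$ by $(z^{(k+1)}+\theta\hat q)/(1+\theta)$, where $\hat q=\tilde q+\zeta/(2N)$ and $\tilde q$ is the vector returned by the step at $w$. Then
\[
L(Q[h^{(n)}])-L^*\le 2(1+\theta)^{-n}\KL{q^*}{h^{(0)}}+3\zeta .
\]
With $h^{(0)}$ uniform and $\zeta=\min\{\theta/4,\epsilon/6\}$, accuracy $\epsilon\in(0,1)$ is reached after $O(\theta^{-1}\log^2(N/(\theta\epsilon)))$ steps.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Our first implementation of a step is a scaling iteration of the kind used in unbalanced optimal transport \cite{chizat,sejourne}. Starting from $u_0=h$, compute
\begin{equation}\label{eq:scaling}
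m_j=K^{\mathsf T}\frac{p}{Ku_j},\qquad
v_j=\argmin_{v\ge0,\ |v|=1}\big\{\KL{v}{hm_j}+s_2D_f(p\|v)\big\},\qquad
u_{j+1}=\frac{v_j}{m_j},
\end{equation}
and let $Q_j(y|x)\propto K(x,y)u_{j+1}(y)$. One iteration consists of the two matrix-vector products of a BA iteration and a separable problem with one normalizing multiplier. The latter reduces to monotone scalar equations, and we regard it as solved exactly. Its optimality condition gives $u_{j+1}\propto he^{-\psi_j}$ with $\psi_j(y)\in\partial\Omega_y(v_j(y))$. Thus $Q_j$ has the relaxed form of \cite[Theorem 3]{serra23}, with $v_j$ as the auxiliary vector.

Let $\kappa=s_2\sup_{t>0}t^2f''(t)$ if $f\in C^2$ and this supremum is finite, and let $\kappa=\infty$ otherwise. When $\X=\Xh$, put
\[
B=s_1d_{\max}+\log\frac{h_{\max}}{h_{\min}}+\log\frac1{p_{\min}} .
\]

\begin{theorem}(Steps by scaling)\label{th:scaling}
Let $\Gamma=\min\{1+\kappa,\ \cosh^2(s_1d_{\max}/2)\}$. For every $h>0$ and $j\ge0$, all entries of $v_j-q[h]$ and $Q_j-Q[h]$ are at most $2s_1d_{\max}e^{-j/\Gamma}$ in absolute value. If $\X=\Xh$ and $f''(t)=t^{\alpha-2}$ for some $\alpha\in\mathbb{R}$, the same holds with $s_2+|\alpha|B$ in place of $\kappa$.
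\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:steps}.
\end{IEEEproof}

Algorithm \ref{alg} therefore needs $\Gamma\epsilon^{-1/2}$ iterations of \eqref{eq:scaling} in total, up to logarithmic factors. For nonsmooth $f$, however, our bound on $\Gamma$ is exponential in $s_1d_{\max}$. The second implementation avoids this. It combines the proximity-scaling idea of Hochbaum and Shanthikumar \cite{hochbaum} with the flow algorithm of \cite{flow}, and is meant as a complexity bound rather than a practical method.

\begin{theorem}(Running time)\label{th:flow}
Fix a constant $C$. Suppose that $\X=\Xh$, $\epsilon\in(0,1)$, and $M$, $1/p_{\min}$ and $1/\epsilon$ are at most $N^C$, with $M$ as in Remark \ref{rem:round}. Suppose also that arithmetic operations and evaluations of $\exp$, $\log$, $f$ and a subgradient of $f$ have unit cost. Then a randomized implementation of Algorithm \ref{alg} returns, with high probability, a channel $\hat Q$ with $L(\hat Q)\le L^*+\epsilon$ in time $N^{2+o(1)}\epsilon^{-1/2}$.
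\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:steps}.
\end{IEEEproof}

For comparison, a single classical BA iteration takes order $N^2$ operations. We close the section with a converse for the number of steps.

\begin{definition}(Symmetric method)
An $n$-step method chooses $h_1,\dots,h_n>0$ adaptively, observes each $c[h_k]$ exactly, and outputs $Q[h_n]$. It is \emph{symmetric} if $h_k(y)=h_k(y')$ whenever $p(y)=p(y')$ and $c[h_j](y)=c[h_j](y')$ for all $j<k$.
\end{definition}

With exact steps and a uniform start, both alternating minimization and Algorithm \ref{alg} are symmetric.

\begin{theorem}(Lower bound)\label{th:lower}
Let $f(0)<\infty$, $s_1>0$, $s_2\ge0$ and $n\ge1$. There are a source and a finite distortion, with $|\X|=2n+3$ and $|\Xh|=4n+6$, on which every symmetric $n$-step method satisfies
\[
L(Q[h_n])-L^*\ge\frac1{128(n+2)^2}.
\]
\end{theorem}
\begin{IEEEproof}
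See Appendix \ref{app:lower}.
\end{IEEEproof}

Some restriction on $f$ is necessary in Theorem \ref{th:lower}. For the reverse KL divergence, $f(0)=\infty$, and Theorem \ref{th:exp} applies with $\mu=s_2$ for every source.

\section{Examples}\label{sec:ex}

The following example lists the constants for some common divergences. We report no simulations.

\begin{example}
Let $\X=\Xh$. Theorem \ref{th:main} gives the same number of steps in all five cases below. Along the run in that theorem, from the uniform start, $B=s_1d_{\max}+O(\log(N/(\epsilon p_{\min})))$.
\begin{center}
\begin{tabular}{llll}
\toprule
Perception measure & $f''(t)$ & Bound on $\Gamma$ & Admissible $\mu$\\
\midrule
$TV(p\|q)$ & not $C^2$ & $\cosh^2(s_1d_{\max}/2)$ & $0$\\
$D_{KL}(p\|q)$ & $1/t$ & $1+s_2+B$ & $s_2p_{\min}$\\
$D_{\chi^2}(p\|q)$ & $2$ & $1+2s_2+2B$ & $2s_2p_{\min}^2$\\
$D_{KL}(q\|p)$ & $1/t^2$ & $1+s_2$ & $s_2$\\
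Jensen-Shannon & $1/(t(t+1))$ & $1+s_2$ & $s_2p_{\min}/2$\\
\bottomrule
\end{tabular}
\end{center}
The first three rows are the divergences used in the experiments of \cite{serra23}. For $\chi^2$, the last part of Theorem \ref{th:scaling} is applied to $f/2$ with multiplier $2s_2$.
\end{example}

\appendices

\section{Proofs of Lemmas \ref{lem:basic}--\ref{lem:tangent}}\label{app:structure}

\begin{IEEEproof}[Proof of Lemma \ref{lem:basic}]
Suppose that a channel with finite objective has a zero entry. Mixing it with a positive channel, with small weight $t$, changes \eqref{eq:J} by at most $At\log t+O(t)$ for some $A>0$. This is negative for small $t$, so $Q[h]$ is positive. At a positive channel, the optimality condition says that $\log\frac{Q(y|x)}{K(x,y)h(y)}+\psi(y)$ does not depend on $y$, for some $\psi(y)\in\partial\Omega_y(q_Q(y))$. This is \eqref{eq:param}. We have used only that each $\Omega_y$ is finite and convex on $(0,\infty)$.

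Since $J$ is jointly convex, $V$ is convex. The smooth function $J(Q[h],\cdot)$ lies above $V$ and touches it at $h$. Hence its gradient $1-c[h]$ is the only subgradient of $V$ at $h$. So $V$ is differentiable, and a differentiable convex function is continuously differentiable.

Write $q=q[h]$. Substituting \eqref{eq:param} in \eqref{eq:J} gives
\[
J(Q^*,h)-V(h)=\KL{pQ^*}{pQ[h]}+\sum_y\big[\Omega_y(q^*(y))-\Omega_y(q(y))-\psi(y)(q^*(y)-q(y))\big].
\]
The first term is at least $\KL{q^*}{q}$ by data processing. The sum is at least $\mu\KL{q^*}{q}$ by \eqref{eq:mu}. Thus
\begin{equation}\label{eq:three}
L^*+\KL{q^*}{h}\ge V(h)+(1+\mu)\KL{q^*}{q}.
\end{equation}
Finally, $\log c\le c-1$ and $\ip{c[h]}{h}=1$ give
\[
\KL{q^*}{h}-\KL{q^*}{q}=\ip{q^*}{\log c[h]}+|h|-1\le-\ip{1-c[h]}{q^*-h}.
\]
Together with \eqref{eq:three}, this proves \eqref{eq:below}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:order}]
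The difference $J(Q,th)-J(Q,h)$ does not depend on $Q$. Hence $q[th]=q[h]$, which is the first claim.

For the second, let $q,c,u,\psi$ be the objects attached to $h$, and put $m=K^{\mathsf T}(p/Ku)$. By \eqref{eq:param},
\[
q=um,\qquad c=e^{-\psi}m .
\]
Use primes for the objects attached to $h'$. Let $\lambda=\min_y u'(y)/u(y)$, attained at $y_0$. If $u'=\lambda u$, then $q'=q$, and so $c'=q/h'\le c$.

Otherwise $Ku'>\lambda Ku$ in every component, since $K$ is positive. Hence $m'<m/\lambda$, and in particular $q'(y_0)<q(y_0)$. Monotonicity of $\partial\Omega_{y_0}$ gives $\psi'(y_0)\le\psi(y_0)$, and therefore
\[
\lambda=\frac{h'(y_0)}{h(y_0)}\,e^{\psi(y_0)-\psi'(y_0)}\ge1 .
\]
It follows that $m'\le m$. Now fix any $y$. If $q'(y)\le q(y)$, then $c'(y)=q'(y)/h'(y)\le c(y)$. If $q'(y)>q(y)$, then $\psi'(y)\ge\psi(y)$, and $c'(y)=e^{-\psi'(y)}m'(y)\le c(y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tangent}]
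Assume first that $V\in C^2$. Let $H$ be its Hessian at a point $g>0$. It is positive semidefinite. By Lemma \ref{lem:order}, its entries are nonnegative, and Euler's identity gives $Hg=c[g]$. Put $\bar a=\sqrt{ab}$. The inequality of arithmetic and geometric means gives
\[
a^{\mathsf T}Hb=\sum_{y,y'}H_{yy'}\,\frac{a(y)b(y')+a(y')b(y)}2\ge\bar a^{\mathsf T}H\bar a .
\]
Consequently,
\begin{equation}\label{eq:hess}
(a-g)^{\mathsf T}H(b-g)\ge(\bar a-g)^{\mathsf T}H(\bar a-g)-\ip{Hg}{a+b-2\bar a}\ge-\ip{c[g]}{(\sqrt a-\sqrt b)^2}.
\end{equation}
Let $g_t=(1-t)h+tb$ for $0\le t\le\theta/(1+\theta)$. This path runs from $h$ to $w$ with velocity $(b-g_t)/(1-t)$. Since $g_t\ge(1-t)h$, Lemma \ref{lem:order} gives $c[g_t]\le c[h]/(1-t)$. By \eqref{eq:hess},
\[
\frac{d}{dt}T_{g_t}(a)=\frac{(a-g_t)^{\mathsf T}\nabla^2V(g_t)(b-g_t)}{1-t}\ge-\frac{\ip{c[h]}{(\sqrt a-\sqrt b)^2}}{(1-t)^2}.
\]
The integral of $(1-t)^{-2}$ over the interval is $\theta$, which proves the claim.

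In general, let $\xi$ be a random vector with a smooth density supported in $[1-\sigma,1+\sigma]^N$, where $0<\sigma<1$, and define
\[
V_\sigma(g)=\mathbb{E}\big[V(\xi g)-|\xi g|\big]+|g| .
\]
This function is smooth and convex on the open orthant. The map $1-\nabla V_\sigma(g)=\mathbb{E}\big[\xi\,c[\xi g]\big]$ is order-reversing and homogeneous of degree $-1$. These are the only properties used above, so the inequality holds for $V_\sigma$. As $\sigma\to0$, both $V_\sigma\to V$ and $\nabla V_\sigma\to\nabla V$ pointwise, because $V\in C^1$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:exp} and Corollary \ref{cor}}\label{app:main}

We first analyze one iteration of Algorithm \ref{alg}. In the next two lemmas, $h,z>0$ are arbitrary, $0<\theta\le1/11$ and $0\le\zeta\le\theta/4$. We write $h^+,z^+$ for the updated vectors.

\begin{lemma}(Lifting)\label{lem:lift}
The lifting loop stops after at most $2+\max\{0,\log_2(1/(\theta h_{\min}))\}$ steps. Its output satisfies
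\[
c[h+r]\le1+4\theta,\qquad V(h+r/2)\le V(h)-\tfrac32\theta|r|,\qquad h+r\le\max\{h,2\}.
\]
\end{lemma}
\begin{IEEEproof}
When $y$ leaves $S$, we have $c[h+r](y)\le1+4\theta$ by \eqref{eq:chat}. This remains true afterwards by Lemma \ref{lem:order}, since $r$ only increases.

Consider a pass that changes $r$ to $r'$, and a symbol $y$ that is updated in it. Then
\begin{equation}\label{eq:flag}
c[h+r](y)>1+4\theta-\zeta\ge1+\tfrac{15}4\theta .
\end{equation}
Since $r'\le2r+\theta h$, we have $h+r'/2\le(1+\theta/2)(h+r)$. Lemma \ref{lem:order} gives
\[
c[h+r'/2](y)\ge\frac{1+15\theta/4}{1+\theta/2}\ge1+3\theta .
\]
The vector $r'-r\ge0$ is supported on the updated symbols. By convexity,
\[
V(h+r'/2)-V(h+r/2)\le\tfrac12\ip{1-c[h+r'/2]}{r'-r}\le-\tfrac32\theta|r'-r| .
\]
Summing over the passes proves the second inequality.

Since $q[h+r]\le1$, \eqref{eq:flag} implies $(h+r)(y)<1$ before each update of $y$. Hence $(h+r')(y)<2$, which proves the third inequality. Before its $j$th update, $r(y)=(2^{j-1}-1)\theta h(y)$, so that update requires $2^{j-1}\theta h(y)<1$. Counting the last pass, which updates nothing, gives the bound on the number of steps.
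\end{IEEEproof}

\begin{lemma}(One iteration)\label{lem:one}
We have
\begin{multline*}
V(h^+)-L^*+18\theta^2\KL{q^*}{z^+}+\mu\theta\KL{q^*}{q[w]}\\
\le(1-\theta)(V(h)-L^*)+18\theta^2\KL{q^*}{z}+\theta\zeta .
\end{multline*}
\end{lemma}
\begin{IEEEproof}
By construction, $w\ge\frac{1-\theta}{1+\theta}(h+r)$ and $h^+\ge\frac{1-\theta}2(h+r)$. Lemmas \ref{lem:order} and \ref{lem:lift} and the bound $\theta\le1/11$ give
\[
\hat c[w]\le c[w]\le\frac{(1+\theta)(1+4\theta)}{1-\theta}\le1+7\theta,\qquad c[h^+]\le\frac{2(1+4\theta)}{1-\theta}\le3 .
\]
In particular, $z^+\le e^{7/18}z\le\frac32z$. Define the nonnegative vectors
\[
b_0=2z-z^+,\qquad b_1=\frac{1-\theta}{2\theta}\,r,\qquad b=b_0+b_1 .
\]
Then $w=(h^++\theta b)/(1+\theta)$. Expanding the squares shows that
\[
(\sqrt{z^+}-\sqrt b)^2\le(\sqrt{z^+}-\sqrt{b_0})^2+b_1 .
\]
For $0<t\le3/2$, we have
\[
(\sqrt t-\sqrt{2-t})^2=2-2\sqrt{1-(t-1)^2}\le2(t-1)^2\le6(t\log t-t+1),
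\]
where the last inequality holds because $(t\log t)''\ge2/3$ on this interval. We apply this with $t=z^+(y)/z(y)$. Lemma \ref{lem:tangent} at the point $h^+$, with $a=z^+$, then yields
\begin{equation}\label{eq:swap}
T_{h^+}(z^+)\le T_w(z^+)+18\theta\KL{z^+}{z}+\tfrac32(1-\theta)|r| .
\end{equation}
The function $T_{h^+}$ is affine, lies below $V$, and equals $V$ at $h^+$. Therefore
\begin{align}
V(h^+)&\le(1-\theta)V(h+r/2)+\theta T_{h^+}(z^+)\nonumber\\
&\le(1-\theta)V(h)+\theta T_w(z^+)+18\theta^2\KL{z^+}{z}.\label{eq:descent}
\end{align}
In the second line, the terms in $|r|$ from Lemma \ref{lem:lift} and from \eqref{eq:swap} cancel.

Next, \eqref{eq:chat}, $z^+>0$ and $|q^*|=1$ give
\begin{align*}
T_w(z^+)-T_w(q^*)&\le\ip{1-\hat c[w]}{z^+-q^*}+\zeta
=18\theta\ip{\log(z^+/z)}{q^*-z^+}+\zeta\\
&=18\theta\big[\KL{q^*}{z}-\KL{q^*}{z^+}-\KL{z^+}{z}\big]+\zeta .
\end{align*}
Substitute this in \eqref{eq:descent}, and bound $T_w(q^*)$ by \eqref{eq:below}.
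\end{IEEEproof}

Below we write $E_k=V(h^{(k)})-L^*\ge0$ and $Z_k=\KL{q^*}{z^{(k)}}$. By \eqref{eq:sandwich}, $E_0\le Z_0$ and $L(Q[h^{(n)}])-L^*\le E_n$.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Apply Lemma \ref{lem:one} with $\mu=0$ and divide by $\theta_k^2$:
\[
\frac{(k+22)^2}4E_{k+1}+18Z_{k+1}\le\frac{(k+20)(k+22)}4E_k+18Z_k+\theta_k^2 .
\]
We have $(k+20)(k+22)\le(k+21)^2$ and $\sum_k\theta_k^2\le4/21$. Summing over $k<n$ gives
\begin{equation}\label{eq:sum}
\frac{(n+21)^2}4E_n+18Z_n\le110E_0+18Z_0+\frac4{21}\le128Z_0+\frac4{21},
\end{equation}
which proves \eqref{eq:main}.

Now let $h^{(0)}$ be uniform. Since $h^{(k+1)}\ge(1-\theta_k)h^{(k)}$,
\[
h^{(k)}\ge\frac{420}{N(k+20)(k+21)}\ge\frac{105\,\theta_k^2}{N}.
\]
Every step in iteration $k$ is taken at a vector that is at least $\frac56h^{(k)}\ge\theta_k^2/N$. By Lemma \ref{lem:lift}, the number of these steps is at most $3+\log_2(N/\theta_k^3)=\log_2(N(k+22)^3)$.

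For the upper bound on the components, \eqref{eq:sum} gives $Z_k\le8\log N$. The log-sum inequality gives $Z_k\ge|z^{(k)}|-1-\log|z^{(k)}|\ge|z^{(k)}|/2-\log2$. Hence $|z^{(k)}|\le18\log N$. The vectors $w$ and $h^{(k+1)}$ are convex combinations of $h+r$, $h+r/2$, $z^{(k)}$ and $z^{(k+1)}$. Since $h+r\le\max\{h,2\}$, induction bounds all of them by $18\log N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:exp}]
By Definition \ref{def:step}, $\hat q\ge q[w]$ and $|\hat q|\le1+\zeta$. Hence $\KL{q^*}{\hat q}\le\KL{q^*}{q[w]}+\zeta$. Let $z^+$ be the vector before the replacement. Convexity of the divergence gives
\[
(1+\theta)Z_{k+1}\le\KL{q^*}{z^+}+\theta\KL{q^*}{q[w]}+\theta\zeta .
\]
Put $\Psi_k=E_k+18\theta^2(1+\theta)Z_k$. Since $18\theta^2\le\min\{\mu,1\}$, Lemma \ref{lem:one} implies
\[
\Psi_{k+1}\le(1-\theta)E_k+18\theta^2Z_k+2\theta\zeta\le\frac{\Psi_k}{1+\theta}+2\theta\zeta .
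\]
Thus $E_n\le(1+\theta)^{-n}\Psi_0+2(1+\theta)\zeta$, and $\Psi_0\le2Z_0$. From the uniform start, $n=O(\theta^{-1}\log(N/\epsilon))$ iterations suffice. As $h^{(k)}\ge(1-\theta)^k/N$, iteration $k$ takes $O(\log(N/\theta)+k\theta)$ steps by Lemma \ref{lem:lift}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
We use the center of gravity method; see \cite[Section 2.1]{bubeck}. The identity channel is strictly feasible, so $R:=R(D,P)$ is the maximum over $s\ge0$ of the concave function $\phi(s)=L^*(s)-s_1D-s_2P$. The same channel shows that $0\le L^*(s)\le\log N$. Hence the maximum is attained on the triangle $\{s\ge0: s_1D+s_2P\le\log N\}$, where $|\phi|\le\log N$.

A channel $Q$ that is $\epsilon$-optimal at $s$ defines the affine function
\[
\phi_Q(s')=I(p,Q)+s_1'(D(Q)-D)+s_2'(P(Q)-P).
\]
It satisfies $\phi_Q\ge\phi$ and $\phi_Q(s)\le R+\epsilon$. Start from the triangle. Run the algorithm at the centroid $s$ of the current polygon, record $\phi_Q(s)$, and discard the points $s'$ with $\phi_Q(s')<\phi_Q(s)$. If $\phi_Q$ is constant, the recorded value is at least $R$ and we stop. Otherwise, Gr\"unbaum's inequality says that the cut retains at most a fraction $1-1/e$ of the area.

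Shrink the triangle about a maximizer by the factor $t=\epsilon/(2\log N)$. By concavity, $\phi\ge R-\epsilon$ on the small triangle. After $O(1+\log(1/t))$ cuts, one of its points has been discarded, and the value recorded at that cut exceeds $R-\epsilon$. The largest recorded value is therefore within $\epsilon$ of $R$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:scaling} and \ref{th:flow}}\label{app:steps}

Every vector $m=K^{\mathsf T}a$ with $a>0$ satisfies $\osc\log m\le s_1d_{\max}$. This gives the following bound.

\begin{lemma}(Bounded slopes)\label{lem:slopes}
Let $\X=\Xh$ and $m=K^{\mathsf T}a$ with $a>0$. Let $v\propto hme^{-\psi}$ be a probability vector with $\psi(y)\in\partial\Omega_y(v(y))$ for all $y$. Then a constant can be added to $\psi$ so that these inclusions still hold and $\|\psi\|_\infty\le B$.
\end{lemma}
\begin{IEEEproof}
Since $f\ge0$, the function $\Omega_y$ is minimal at $p(y)$. So $\psi(y)\ge0$ if $v(y)>p(y)$, and $\psi(y)\le0$ if $v(y)<p(y)$. Moreover, whenever $v(y)\ge p(y)$, every $y'$ satisfies
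\begin{equation}\label{eq:slopes}
\psi(y)-\psi(y')\le\osc\log(hm)+\log\frac{v(y')}{v(y)}\le B .
\end{equation}
Suppose that $v\ne p$. Taking $y$ with $v(y)>p(y)$ in \eqref{eq:slopes} gives $\psi\ge-B$. Taking $y'$ with $v(y')<p(y')$ gives $\psi(y)\le B$ whenever $v(y)\ge p(y)$, and $\psi(y)\le0$ for the other $y$.

If $v=p$, then $\osc\psi\le B$, and each $\partial\Omega_y(v(y))$ is an interval containing $0$. If all components of $\psi$ have the same strict sign, shift $\psi$ toward zero until one of them vanishes. Otherwise no shift is needed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:scaling}]
We use Hilbert's projective metric, as in \cite{franklin}. Birkhoff's theorem \cite{birkhoff} states that a positive matrix $A$ satisfies $\osc\log(Aa/Ab)\le\tanh(\Delta/4)\osc\log(a/b)$ for all $a,b>0$, where $\Delta=\max\log\frac{A_{ik}A_{jl}}{A_{il}A_{jk}}$. For both $K$ and $K^{\mathsf T}$, the factor is at most $\tau=\tanh(s_1d_{\max}/2)$.

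Let $q,u,\psi,m$ be the exact objects at $h$, so that $q=hme^{-\psi}$. As in Lemma \ref{lem:basic}, $v_j$ is positive and $v_j=hm_je^{-\psi_j-\nu_j}$, where $\psi_j(y)\in\partial\Omega_y(v_j(y))$ and $\nu_j$ is a scalar. Put $\delta_j=\osc\log(m_j/m)$ and
\[
\xi=\log(m_j/m)-\nu_j=\log(v_j/q)+(\psi_j-\psi).
\]
By monotonicity of $\partial\Omega_y$, the last two summands never have opposite signs. If $\kappa<\infty$, then also $|\psi_j(y)-\psi(y)|\le\kappa|\log(v_j(y)/q(y))|$, because $v\Omega_y''(v)\le\kappa$. Let $\beta=\kappa/(1+\kappa)$, with $\beta=1$ if $\kappa=\infty$. Then, in each component, $\log(v_j/q)$ lies between $0$ and $\xi$, and $\psi_j-\psi$ lies between $0$ and $\beta\xi$.

If $v_j\ne q$, then $\xi$ takes both signs, since both vectors sum to one. Hence
\[
\|\log(v_j/q)\|_\infty\le\delta_j,\qquad \osc\log(u_{j+1}/u)=\osc(\psi_j-\psi)\le\beta\delta_j .
\]
If $v_j=q$, then $\psi_j-\psi=\xi$, which is zero unless $\beta=1$, so the same bounds hold. In either case, the entries of $\log(Q_j/Q[h])$ are also at most $\delta_j$ in absolute value.

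Two applications of Birkhoff's theorem give $\delta_{j+1}\le\beta\tau^2\delta_j$. We have $\delta_0\le2s_1d_{\max}$ and $\beta\tau^2\le1-1/\Gamma$. The first claim follows, since two numbers in $(0,1]$ differ by at most the absolute difference of their logarithms.

If $f''(t)=t^{\alpha-2}$, then $f(1)=f'(1)=0$ gives $v\Omega_y''(v)=s_2-\alpha\Omega_y'(v)$. By Lemma \ref{lem:slopes}, $\Omega_y'$ lies in $[-B,B]$ at $v_j(y)$ and at $q(y)$, and hence between them. So $v\Omega_y''(v)\le s_2+|\alpha|B$ on the only interval where this bound was used.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:flow}]
We use the following result \cite[Theorem 10.16]{flow}. Consider a directed graph with $E$ arcs whose demands, costs $c_e$ and weights $w_e\ge0$ are bounded by $\exp(\log^{O(1)}E)$. For any constant $C'$, a nonnegative flow $\pi$ that meets the demands and minimizes $\sum_e(c_e\pi_e+w_e\pi_e\log\pi_e)$ up to additive error $\exp(-\log^{C'}E)$ can be found in time $E^{1+o(1)}$, with high probability.

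By Theorem \ref{th:main}, accuracy $\epsilon/2$ requires $N^{o(1)}\epsilon^{-1/2}$ steps from the uniform start. We then apply Remark \ref{rem:round} with $t=\epsilon/(2M)$. All the vectors $h$ involved have components between $N^{-O(1)}$ and $N^{O(1)}$, and all the required accuracies are $N^{-O(1)}$. It therefore suffices to approximate $Q[h]$ to any inverse polynomial accuracy in time $N^{2+o(1)}$. Write $Q=Q[h]$ and $q=q[h]$. By Lemma \ref{lem:slopes}, we may take $\|\psi\|_\infty\le B=N^{O(1)}$ in \eqref{eq:param}.

\emph{A piecewise linear problem.} Suppose that we know a probability vector $\tilde q$ with $\|\tilde q-q\|_\infty\le\rho$. Initially $\rho=1$. Put $\gamma=\rho/(4N)$. For each $y$, let $g_1<\dots<g_l$ be the positive multiples of $\gamma$ within $\rho+\gamma$ of $\tilde q(y)$, and let $g_0=0$. Then $l=O(N)$. Let $\sigma_i$ be a subgradient of $\Omega_y$ at $g_i$, clipped to $[-B,B]$. Replace $\Omega_y$ by a convex piecewise linear function with slope $\sigma_i$ on $(g_{i-1},g_i)$ and slope $\sigma_l$ beyond $g_l$.

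Let $Q',q',\psi'$ solve the modified problem. They have the form \eqref{eq:param}, and $\|\psi'\|_\infty\le B$. Put $\Delta q=q'-q$ and $\Delta\psi=\psi'-\psi$. If $\Delta q(y)<-\gamma$, then some $g_i$ lies strictly between $q'(y)$ and $q(y)$, so $\psi'(y)\le\sigma_i\le\psi(y)$. The case $\Delta q(y)>\gamma$ is symmetric. Thus
\begin{equation}\label{eq:prox}
\Delta\psi(y)>0\ \Rightarrow\ \Delta q(y)\ge-\gamma,\qquad \Delta\psi(y)<0\ \Rightarrow\ \Delta q(y)\le\gamma .
\end{equation}

\emph{Proximity.} Let $\Delta\psi(y)\ge0$ and $A=\{y\}\cup\{y':\Delta\psi(y')>\Delta\psi(y)\}$. Each row of $Q'$ is obtained from that of $Q$ by multiplying by $e^{-\Delta\psi}$ and normalizing. Every factor on $A$ is at most every factor outside $A$, so $q'(A)\le q(A)$. By \eqref{eq:prox}, the other members of $A$ have $\Delta q\ge-\gamma$, and hence $\Delta q(y)\le N\gamma$. If $\Delta\psi(y)<0$, this bound follows directly from \eqref{eq:prox}. Exchanging the two solutions gives the lower bound, so $\|\Delta q\|_\infty\le\rho/4$. Moreover, \eqref{eq:param} and \eqref{eq:prox} give
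\begin{equation}\label{eq:jeffreys}
\KL{pQ'}{pQ}+\KL{pQ}{pQ'}=-\ip{\Delta q}{\Delta\psi}\le2BN\gamma\le B\rho .
\end{equation}

\emph{Solution by flows.} Take one node for each source symbol $x$, with supply $p(x)$, one for each reconstruction symbol $y$, and a sink. Give the arc $(x,y)$ the cost $\pi\log\pi+(s_1d(x,y)-\log h(y))\pi$. Join $y$ to the sink by one arc for each linear piece, with the slope as unit cost and the length as capacity. Finite capacities can be removed by adding one node per arc \cite[Section 2.4]{ahuja}. Up to an additive constant, this is the modified problem. It has $\Theta(N^2)$ arcs and polynomially bounded data.

By the three-point identity in the proof of Lemma \ref{lem:basic}, a feasible flow with values $p\tilde Q$ on the arcs $(x,y)$ has excess cost at least $\KL{p\tilde Q}{pQ'}$. By Pinsker's inequality, the quoted algorithm therefore gives $\|p\tilde Q-pQ'\|_1\le\rho/4$ in time $N^{2+o(1)}$, as long as $\rho\ge N^{-O(1)}$. The output marginal of $\tilde Q$ is then within $\rho/2$ of $q$, and we repeat with $\rho/2$ in place of $\rho$.

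After $O(\log N)$ rounds, \eqref{eq:jeffreys}, Pinsker's inequality and $p_{\min}\ge N^{-C}$ show that $\tilde Q$ has the required accuracy. There are polynomially many calls to the flow algorithm in total, so all of them succeed with high probability.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

As in the classical lower bounds for gradient methods \cite[Section 3.5]{bubeck}, we use a chain along which information advances by one position per step.

\emph{The instance.} Let $l=2n+3$, $\X=\mathbb{Z}_l$ and $\Xh=\X\cup\{y_j:j\in\mathbb{Z}_l\}$. Define
\[
p(x)=\frac{1+\mathbf{1}\{x=0\}}{2(l+1)}+\frac1{2l},\qquad
W(x|y_j)=\frac{\mathbf{1}\{x\in\{j,j+1\}\}}4+\frac1{2l},
\]
and $W(x|y)=p(x)$ for $y\in\X$. The average of $W(\cdot|y_j)$ over $j=0,2,\dots,l-1$ is $p$. Put $A=4+s_2(f(4)+3f(0))$, and define the distortion by
\[
s_1d(x,y)=-\log W(x|y)+A\,\mathbf{1}\{y\in\X\}.
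\]
For a channel $Q$ with output marginal $q$, write $qW$ for the joint distribution $q(y)W(x|y)$. Then
\begin{equation}\label{eq:split}
L(Q)=H(p)+\KL{pQ}{qW}+G(q),\qquad G(q)=A\,q(\X)+s_2D_f(p\|q),
\end{equation}
where $H(p)$ is the entropy of the source.

The value $G(q)$ depends only on the restriction of $q$ to $\X$. Given such a restriction, spread the remaining mass uniformly over $y_0,y_2,\dots,y_{l-1}$. The resulting joint distribution $qW$ has source marginal $p$. Hence
\begin{equation}\label{eq:Lstar}
L^*\le H(p)+G(q)\quad\text{for every probability vector $q$.}
\end{equation}
Taking $q=p/4$ on $\X$ gives, in particular, $L^*\le H(p)+A/2-1$.

\emph{What a symmetric method sees.} Since $p(y_j)=0$, we have $\psi(y_j)=s_2f(0)$ for every $j$. Consequently, for a fixed $h$, the value $(Ku)(x)$ depends on $x$ only through $p(x)$ and $h(y_{x-1})+h(y_x)$. Also, $c[h](y_j)$ depends on $j$ only through the values of $p/Ku$ at $j$ and $j+1$.

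Suppose that $k\ge1$ and $h(y_j)$ is constant for $k-1\le j\le l-k$. Then $p/Ku$ is constant for $k\le x\le l-k$, and so $c[h](y_j)$ is constant for $k\le j\le l-k-1$. By symmetry of the method and induction, this applies to $h=h_k$ for every $k\le n$. Hence $q=q[h_n]=h_nc[h_n]$ satisfies $q(y_n)=q(y_{n+1})$.

\emph{The error.} Let $Q=Q[h_n]$. If $q(\X)\ge1/2$, then $G(q)\ge A/2$, and $L(Q)-L^*\ge1$. Assume therefore that $q(\X)<1/2$, and let $p'$ be the source marginal of $qW$.

Define $\sigma$ on $\mathbb{Z}_l$ by $\sigma(n+1)=0$ and $\sigma(n+1+i)=(-1)^i$ for $1\le i\le l-1$. Its components sum to zero, and $\ip{\sigma}{p}=\pm1/(2(l+1))$. The number $\ip{\sigma}{W(\cdot|y_j)}$ equals $1/4$ for $j=n$, equals $-1/4$ for $j=n+1$, and vanishes for all other $j$. Hence $\ip{\sigma}{p'}=q(\X)\ip{\sigma}{p}$, and
\[
\|p-p'\|_1\ge\frac{1-q(\X)}{2(l+1)}\ge\frac1{8(n+2)} .
\]
By \eqref{eq:split}, \eqref{eq:Lstar}, data processing and Pinsker's inequality,
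\[
L(Q)-L^*\ge\KL{pQ}{qW}\ge\KL{p}{p'}\ge\frac1{128(n+2)^2}.
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
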